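\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\NMSE}{\mathrm{NMSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Attaining the Replica-Symmetric Error in Undercomplete Tensor Completion with Log-Concave Factors via Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In CANDECOMP/PARAFAC (CP) completion of order $N\ge3$, with a fixed number of uniformly sampled entries per parameter, weakly initialized message passing collapses to an uninformative fixed point. This happens even when the replica-symmetric (RS) formula predicts accurate recovery. We show that a different nonadaptive mask removes the gap. We assume mode sizes of order $d$, independent factor entries from a known symmetric log-concave prior, Gaussian noise at a fixed known signal-to-noise ratio $1/v$, and a known rank with $\log^2d\le R\le d/\mathrm{polylog}(d)$. At every sampling ratio, a spatially coupled mask $\Omega$ with arbitrarily small overhead lets an algorithm come arbitrarily close to the RS error in $O(R|\Omega|)$ operations, without side information. For Gaussian factors we prove a converse for all nonadaptive masks and all estimators. With $\beta>1$ entries per parameter, the best normalized error is asymptotic to $v/(\beta-1)$ as $v\to0$, and the algorithm attains this constant. The analysis includes a proof of state evolution for edge-wise CP message passing at growing rank.
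\end{abstract}

\begin{IEEEkeywords}
Tensor completion, approximate message passing, spatial coupling, state evolution, sampling design.
\end{IEEEkeywords}

\section{Introduction}
A CANDECOMP/PARAFAC (CP) model of rank $R$ describes an $N$-way array of side $d$ by about $NRd$ numbers. One would like to reconstruct the array from a comparable number of noisy entries, with a cheap algorithm and with the smallest error that this budget allows.

Under uniform sampling these goals appear incompatible. The standard noise-tolerant polynomial-time methods need at least order $d^{N/2}$ entries \cite{montanari-sun,cai}, and the connection with random constraint satisfaction suggests that this is unavoidable \cite{barak-moitra}.

Approximate message passing (AMP) makes the difficulty quantitative. Cheng et al.\ \cite{cpgamp} introduced CP generalized AMP (CP-GAMP), whose iterations cost $O(NR|\Omega|)$ on a mask $\Omega$. They derived a formal state evolution (SE) and matched its fixed points with replica-symmetric (RS) saddle points. The optimal saddle point gives an error $V^\star$, their prediction for the minimum mean-squared error (MMSE). They point out that the iteration may end on a different branch. For $N\ge3$ this always happens from a sufficiently weak start unless $V^\star$ is trivial: at any fixed number of entries per parameter, a small overlap $q$ is mapped to $O(q^{N-1})$.

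This paper shows that the error $V^\star$ can nevertheless be reached efficiently, if the same budget of entries is placed differently. The rows of each factor matrix are arranged along a chain, and each observed entry joins rows from nearby positions. A negligible set of further entries identifies the components at the two ends. Message passing then carries this information through the chain.

There are three contributions. First, for independent symmetric log-concave factor entries, fixed Gaussian noise and $\log^2d\le R\le d/\mathrm{polylog}(d)$, the method reaches $V^\star+\epsilon$ with $\epsilon$ additional entries per parameter (Theorem~\ref{thm:main}). Its cost is that of a bounded number of CP-GAMP iterations. Second, for Gaussian factors and small error, no nonadaptive mask and no estimator has a better leading constant (Theorem~\ref{thm:converse}). Third, we prove SE for edge-wise messages with polynomial denoisers on block-structured random masks (Theorem~\ref{thm:se}). This theorem tolerates the structured errors of a computed initialization. It also covers ranks proportional to $d$ when an initialization is supplied.

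\section{Related Work}
It is known that designed sampling can avoid the $d^{N/2}$ requirement. Examples are adaptive sampling \cite{krishnamurthy,sandwich}, cross measurements \cite{cross} and wedge sampling \cite{wedge}. These works give exact recovery without noise, or error bounds up to constants or logarithms. To our knowledge, the optimal error constant at a fixed number of entries per parameter and growing rank had not been determined.

Gaussian message approximations for growing rank were developed heuristically for matrices in \cite{kabashima} and for tensors in \cite{cpgamp,cavaliere}. Such approximations can fail, as they do for matrices of extensive rank \cite{maillard}. Rigorous results on tensor estimation and multilinear AMP in \cite{lesieur,generalcore} concern dense Gaussian tensors. Our iteration is the edge-wise form of CP-GAMP, also called relaxed belief propagation, with variances replaced by their SE values. Its analysis follows the tree-expansion strategy of Bayati, Lelarge and Montanari \cite{blm}. There is no independent random sensing matrix here, so the usual counting argument has to be replaced. We use a rank inequality over $\mathbb F_2$ and the graph-sum bound of Mingo and Speicher \cite{mingo}.

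Spatial coupling closes algorithmic gaps in coding \cite{kudekar} and compressed sensing \cite{krzakala,djm}, and it has served as a proof device for rank-one matrices \cite{barbier}. Our potential argument adapts the shift method of Yedla et al.\ \cite{yedla}. One difference is that an entry involves only $N$ rows, so the error of a row in its own measurements is not averaged along the chain. Log-concavity controls this effect. Our initialization is a noise-tolerant form of simultaneous diagonalization \cite{harshman}. The converse uses the van Trees inequality \cite{gill}, and its conclusion parallels the noise sensitivity of random linear measurements \cite{wu-verdu}.

\section{Bayesian CP Model}
Mode $n$ has a factor matrix with $I_n$ rows and $R$ columns. Rows of different modes are distinct objects, and row $i$ is $\m a_i=(a_{ir})_{r\le R}$. A tensor entry $\mu$ is a set of $N$ rows, one from each mode. The tensor and the observations are
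\begin{equation}
z_\mu=\frac1{\sqrt R}\sum_{r=1}^R\prod_{i\in\mu}a_{ir},
\qquad y_\mu=z_\mu+w_\mu\quad(\mu\in\Omega).
\label{eq:model}
\end{equation}
The mask is \emph{nonadaptive}: it is independent of the factors and the noise. Write $d=I_1$, and let $P=R\sum_nI_n$ be the number of parameters. Limits are taken as $d\to\infty$.

\begin{assumption}[Generative model]\label{as:model}
The order $N\ge3$ and the noise variance $v>0$ are fixed, and $I_n/\sum_{n'}I_{n'}\to\pi_n>0$. The $a_{ir}$ are independent copies of a fixed random variable $a$ with unit variance and a symmetric log-concave density. The $w_\mu$ are independent $\mathcal N(0,v)$ variables, independent of the factors. The prior, $R$ and $v$ are known.
\end{assumption}

Gaussian, Laplace, logistic and uniform priors are included. Since $\E z_\mu^2=1$, the normalized mean-squared error is
\[
\NMSE=\Big(\prod_nI_n\Big)^{-1}\sum_\mu\E(\hat z_\mu-z_\mu)^2 .
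\]
The expectation includes any randomness in the mask and the algorithm.

For $h\ge0$ and an independent $\xi\sim\mathcal N(0,1)$, put $\phi(h)=\E[\E(a\mid\sqrt h\,a+\xi)^2]$. This is an increasing bijection from $[0,\infty)$ to $[0,1)$. Let $f_{D,h}$ be the polynomial of degree at most $D$ that minimizes $\E(a-f(ha+\sqrt h\,\xi))^2$, with $f_{D,0}=0$. It is odd by symmetry. Because it is an orthogonal projection,
\begin{equation}
\phi_D(h):=\E f_{D,h}(ha+\sqrt h\,\xi)^2=\E\,a f_{D,h}(ha+\sqrt h\,\xi).
\label{eq:proj}
\end{equation}
For the Gaussian prior, $f_{1,h}(u)=u/(1+h)$ and $\phi_1(h)=\phi(h)=h/(1+h)$.

\section{Method}
\subsection{Block Masks and Messages}
A \emph{block mask} divides the rows of each mode into a fixed number of classes, each declared \emph{free} or \emph{pinned}. The type $\tau$ of an entry is the set of classes of its rows. Entries are observed independently, with a probability $\rho_\tau$ that depends only on the type. For a free class $x\in\tau$, let
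\[
\kappa_{\tau,x}=\lim R^{-1}\rho_\tau\prod_{x'\in\tau\setminus x}|x'|.
\]
Thus a row in $x$ lies in about $\kappa_{\tau,x}R$ observed entries of type $\tau$.

Given initial overlaps $q_x(0)\in[0,1]$, set $Q_\tau(t)=\prod_{x\in\tau}q_x(t)$. Pinned overlaps stay constant, and free ones follow
\begin{equation}
h_x(t+1)=\sum_{\tau\ni x}\kappa_{\tau,x}
\frac{\prod_{x'\in\tau\setminus x}q_{x'}(t)}{v+1-Q_\tau(t)},
\qquad q_x(t+1)=\phi_D(h_x(t+1)).
\label{eq:se}
\end{equation}
Each row has an initial vector $\hat{\m a}_i(0)$, and $\hat a_{ir\to\mu}(0)=\hat a_{ir}(0)$. Pinned rows keep these messages. For a row $i$ in a free class $x$, the updates are
\begin{align}
s_{\nu\to r}(t)&=y_\nu-\frac1{\sqrt R}\sum_{r'\ne r}\prod_{j\in\nu}\hat a_{jr'\to\nu}(t),\label{eq:s}\\
u_{ir\to\mu}(t+1)&=\frac1{\sqrt R}\sum_{\nu\in\Omega\setminus\{\mu\}:\,\nu\ni i}
\frac{s_{\nu\to r}(t)\prod_{j\in\nu\setminus i}\hat a_{jr\to\nu}(t)}{v+1-Q_{\tau(\nu)}(t)},\label{eq:u}\\
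\hat a_{ir\to\mu}(t+1)&=f_{D,h_x(t+1)}\big(u_{ir\to\mu}(t+1)\big).\label{eq:a}
\end{align}
At the last step $T$, no entry $\mu$ is excluded from \eqref{eq:u}. This gives factor estimates $\hat a_{ir}$ and the reconstruction $\hat z_\mu=R^{-1/2}\sum_r\prod_{i\in\mu}\hat a_{ir}$.

\subsection{The Coupled Mask}
Put
\[
\lambda=\log d,\qquad \eta=\lambda^{-K_1},\qquad b=\lceil R\lambda^{K_2}\rceil,\qquad J=\lceil\log_2(R/\eta^3)\rceil,
\]
where $K_1$ and then $K_2$ are sufficiently large constants depending only on $N$. In each mode, rows $1,\dots,b$ are \emph{anchors} and rows $b+1,\dots,2b$ form the pinned class. The remaining rows form $L$ free classes of nearly equal size, at positions $1,\dots,L$. Every other integer position refers to the pinned class.

Fix a sampling ratio $\beta>0$ and a width $\omega$, and define windows $W_p=\{p,\dots,p+\omega-1\}$. Consider each $p\in\mathbb Z$ and each $(x_1,\dots,x_N)\in W_p^N$ with at least one coordinate in $[1,L]$. For each such pair, add $\beta P/(L\omega^N)$ to the expected number of observed entries of the corresponding type. This defines a block mask on the non-anchor rows, of expected size at most $\beta P(1+\omega/L)$.

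The \emph{coupled mask} consists of this block mask and the following \emph{seed} entries.
\begin{itemize}
\item For $0\le l\le J$, the $b\times b$ table $\m Y_l$ in which modes $1$ and $2$ range over anchors and all other indices equal $l+1$.
\item For $2\le n<N$, the $b\times b$ table $\m Y'_n$ in which modes $1$ and $n$ range over anchors and all other indices equal $1$.
\item For each anchor or pinned row $i$, the vector $\m y_i\in\mathbb R^b$ of entries through $i$ whose other $N-1$ indices share a value $j\le b$. The vectors of the mode-$n$ anchors form the rows of a table $\m Y''_n$.
\end{itemize}

\subsection{Algorithm}
The initialization assigns a short binary string to each component and isolates the component by a sequence of spectral filters. Let $m$ be the median of $g^2$, where $g$ is a product of $N-2$ independent copies of $a$. Let $\vartheta$ equal $0$ below $m$, equal $\pi/2$ above $m(1+\eta^3)$, and be linear in between. Put $\psi_0=\cos\vartheta$ and $\psi_1=\sin\vartheta$. In Algorithm~\ref{alg}, $\propto$ denotes scaling to unit length, with an arbitrary choice for a zero vector.

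\begin{algorithm}[h]
\caption{Message passing on the coupled mask}\label{alg}
\begin{algorithmic}[1]
\STATE Form $\m H_l=Rb^{-2}\m Y_l\m Y_l^\top$ and draw $\boldsymbol\xi\sim\mathcal N(0,\m I_b)$.
\STATE For each $e\in\{0,1\}^J$, compute $\m x_e=\psi_{e_J}(\m H_J)\cdots\psi_{e_1}(\m H_1)\m H_0\boldsymbol\xi$. Normalize the $R$ longest of these vectors and call them $\hat{\m u}^{(1)}_r$.
\STATE For $2\le n<N$, set $\hat{\m u}^{(n)}_r\propto(\m Y'_n)^\top\hat{\m u}^{(1)}_r$. For $n<N$, set $\hat{\m g}^{(n)}_r\propto(\m Y''_n)^\top\hat{\m u}^{(n)}_r$.
\STATE Clip the entries of $\sqrt b\,\hat{\m u}^{(n)}_r$, $n<N$, to $[-\lambda^2,\lambda^2]$. Let $\hat{\m g}^{(N)}_r$ be the normalized entrywise product of these vectors.
\STATE Let $\m O_n$ be a matrix with orthonormal columns nearest to $(\hat{\m g}^{(n)}_r)_{r\le R}$ in Frobenius norm.
\STATE For pinned rows of mode $n$, set $\hat{\m a}_i(0)=\sqrt{R/b}\,\m O_n^\top\m y_i$ and $q_x(0)=1$. For free rows, set $\hat{\m a}_i(0)=0$ and $q_x(0)=0$.
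\STATE Run \eqref{eq:se}--\eqref{eq:a} on the block mask for $T$ steps. Return the factor estimates, with anchor rows set to zero.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
Each sum in \eqref{eq:s} and \eqref{eq:u} is a complete sum minus one term. An iteration therefore costs $O(R|\Omega|)$ for fixed $N$ and $D$. We count a symmetric eigendecomposition of size $b$ as $O(b^3)$ operations. The seed has $O(Jb^2)$ entries, and lines 1--6 cost $O(Jb^3+2^Jb^2)$. If $R\le d/\lambda^{C_N}$ for a large enough $C_N$, these two quantities are $o(P)$ and $o(RP)$.

\section{State Evolution and Replica-Symmetric Characterization}
We first state SE for general block masks.

\begin{assumption}[Large-system limit and initialization]\label{as:block}
Every class has at least $d_0$ rows, the limits $\kappa_{\tau,x}$ exist and are finite, $R/\log d\to\infty$, and $R/d_0^{N-1}\to0$. For $i\in x$,
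\[
\hat{\m a}_i(0)=q_x(0)\,\m M_x\m a_i+\sigma_x\boldsymbol\zeta_i,
\qquad \sigma_x^2\to q_x(0)(1-q_x(0)).
\]
The $\m M_x$ are deterministic $R\times R$ matrices. The $\boldsymbol\zeta_i$ are standard Gaussian vectors, independent of each other and of everything else.
\end{assumption}

\begin{theorem}[State evolution]\label{thm:se}
Let Assumptions~\ref{as:model} and~\ref{as:block} hold, and fix $T$ and $D$. For every entry $\mu$ of type $\tau$,
\[
\big|\E(z_\mu-\hat z_\mu)^2-(1-Q_\tau(T))\big|
\le o(1)+C\big(1+\max_x\|\m M_x\|\big)^C\max_x\frac{\|\m M_x-\m I\|_F}{\sqrt R}.
\]
Neither the constant $C$ nor the $o(1)$ term depends on the matrices $\m M_x$.
\end{theorem}

A uniform mask with $\beta P$ expected entries has one free class per mode and $\kappa=\beta/\pi_n$. For Gaussian factors, \eqref{eq:se} is then the recursion of \cite{cpgamp}, with $\Sigma_a^{(n)}=1/h_n$ and $v^w=Rv$ in their notation. Since $\phi_D(h)\le\phi(h)\le h\,\E a^4$, the uniform mask gives
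\[
\max_nq_n(t+1)\le C\max_nq_n(t)^{N-1}.
\]
Sufficiently small initial overlaps therefore decay to zero, for every $\beta$.

The RS equations are the stationarity equations of the potential
\begin{equation}
\Psi(\m q)=\beta\log\Big(v+1-\prod_nq_n\Big)+\sum_n\pi_n\int_0^{q_n}\phi^{-1}(s)\,ds,
\qquad \m q\in[0,1)^N.
\label{eq:pot}
\end{equation}
The \emph{RS error} is
\[
V^\star(\beta,v)=\max\Big\{1-\prod_nq_n:\ \m q\text{ is a global minimizer of }\Psi\Big\}.
\]
The replica method identifies $V^\star$ with the MMSE of uniform sampling. We neither use nor prove that identification.

\begin{theorem}[The RS error is attained]\label{thm:main}
There is a constant $C_N$ such that the following holds under Assumption~\ref{as:model} whenever $\log^2d\le R\le d/\log^{C_N}d$. For all $\beta,\epsilon>0$ there are constants $\omega,L,T,D$ for which the coupled mask satisfies $|\Omega|\le(\beta+\epsilon)P$ with probability tending to one, and Algorithm~\ref{alg} achieves
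\[
\limsup_{d\to\infty}\NMSE\le V^\star(\beta,v)+\epsilon
\]
in $O(R|\Omega|)$ operations.
\end{theorem}

By averaging, deterministic masks with the same size and error bounds exist. The next result applies to every nonadaptive design, whatever its structure.

\begin{theorem}[Converse]\label{thm:converse}
Let Assumption~\ref{as:model} hold with Gaussian factors, $R\to\infty$ and $R=o(d^{N-1})$. Let $\beta\ge\beta_0>1$. Every sequence of nonadaptive masks with $|\Omega|\le\beta P$, with any estimators, satisfies
\[
\liminf_{d\to\infty}\NMSE\ge\Big(1-C(v/\beta)^{1/4}\Big)\frac v{\beta-1},
\qquad C=C(N,\beta_0).
\]
Moreover, $V^\star(\beta,v)\le(1+o(1))\,v/(\beta-1)$ as $v/\beta\to0$, uniformly in $\beta\ge\beta_0$.
\end{theorem}

\begin{corollary}[Optimal noise sensitivity]\label{cor}
Take Gaussian factors and a rank in the range of Theorem~\ref{thm:main}. Let $\mathcal E(\beta,v)$ be the infimum of $\limsup\NMSE$ over all nonadaptive masks with $|\Omega|\le\beta P$ and all estimators. Then
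\[
\lim_{v\to0}\frac{\mathcal E(\beta,v)}v=
\begin{cases}1/(\beta-1),&\beta>1,\\ \infty,&\beta\le1.\end{cases}
\]
The limit is unchanged if estimators are restricted to $O(R|\Omega|)$ operations.
\end{corollary}
\begin{IEEEproof}
For $\beta>1$, combine Theorem~\ref{thm:converse} with Theorem~\ref{thm:main} at ratio $\beta-\epsilon$, where $\epsilon=v^2$. The case $\beta\le1$ follows by monotonicity in $\beta$.
\end{IEEEproof}

Theorem~\ref{thm:se} is proved in Appendix~\ref{app:se}, Theorem~\ref{thm:main} in Appendices~\ref{app:sat} and~\ref{app:seed}, and Theorem~\ref{thm:converse} in Appendix~\ref{app:conv}.

\section{Discussion and Limitations}
\subsection{Discussion}
A simpler design learns a few rows and then regresses every other row on them. It also uses $O(P)$ entries, but each entry then informs one unknown row instead of $N$. For Gaussian factors and equal mode sizes, \eqref{eq:se} gives that design the fixed-point equation $q/(1-q)=\beta/(v+1-q)$. For $\beta>1$, its error $1-q^N$ is asymptotic to $Nv/(\beta-1)$ as $v\to0$. Coupling removes the factor $N$, and Corollary~\ref{cor} shows that no further gain in this constant is possible.

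The upper bound on $R$ in Theorem~\ref{thm:main} comes only from the seed. Suppose instead that $d_0=o(d)$ rows per mode are known in advance. Then Theorem~\ref{thm:se} and Lemma~\ref{lem:sat} give the same conclusion whenever $R/\log d\to\infty$ and $R=o(d_0^{N-1})$. This includes the proportional regime of \cite{cpgamp}.

\subsection{Limitations}
Without side information, Theorem~\ref{thm:main} stops a polylogarithmic factor short of proportional rank. Optimality over designs is proved only for Gaussian factors, nonadaptive masks and small $v/\beta$. It cannot hold at all sampling ratios, since the regression design has error below one even when $V^\star=1$. Bernoulli-Gaussian priors, hyperparameter learning and the node-aggregated updates of \cite{cpgamp} are not covered. Edge-wise messages need $O(R|\Omega|)$ memory. The results are asymptotic, the constants are not optimized, and we report no simulations.

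\section{Conclusion}
For symmetric log-concave factors and ranks between $\log^2d$ and $d/\mathrm{polylog}(d)$, spatially coupled sampling makes the RS error attainable by message passing without side information. For Gaussian factors at small noise, the resulting method has the optimal error constant among all nonadaptive designs and all estimators.

\appendices

\section{Proof of State Evolution}\label{app:se}
Fix the target entry $\mu_0$. Until the last step, assume that every $\m M_x=\m I$.

\smallskip\noindent\textit{Expansion.}
Substitute \eqref{eq:s}--\eqref{eq:a} recursively into $(z_{\mu_0}-\hat z_{\mu_0})^2$, expand each $y_\nu$ by \eqref{eq:model}, and split according to the classes of the rows. The result is a bounded number of multiple sums over row and column indices. Each term has the form
\begin{equation}
(\text{bounded coefficient})\cdot R^{-K/2}\cdot\prod_\nu\mathbf 1\{\nu\in\Omega\}\cdot(\text{monomial in }a,\zeta,w).
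\label{eq:term}
\end{equation}
Each factor $R^{-1/2}$ arises together with an entry $\nu$ and a column $r$. We call it a \emph{link} $(\nu,r)$. Let $k_{\nu r}$ be the number of such links, so that $K=\sum k_{\nu r}$.

Two parity identities hold. First, each residual $s_{\nu\to r}$ multiplies one link at $\nu$ and expands into either $w_\nu$ or a second link at $\nu$. The target contributes two links. Hence the degree of $w_\nu$ has the parity of $\sum_rk_{\nu r}$.

Second, give a link $(\nu,r)$ one \emph{end} at $(i,r)$ for each $i\in\nu$. An end either carries a factor $a_{ir}$ or $\hat a_{ir\to\nu}$, or is the receiving end of a sum $u_{ir}$. The denoisers are odd. So each carried factor expands into a single variable $a_{ir}$ or $\zeta_{ir}$, or into an odd number of receiving ends at $(i,r)$. Hence the total degree of $(a_{ir},\zeta_{ir})$ has the parity of $\sum_{\nu\ni i}k_{\nu r}$.

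All variables are symmetric, so a term with nonzero expectation satisfies
\begin{equation}
\sum_rk_{\nu r}\equiv0,\qquad\sum_{\nu\ni i}k_{\nu r}\equiv0\pmod 2
\qquad\text{for all }\nu,i,r.
\label{eq:parity}
\end{equation}

Suppose a term uses $n_{\rm e}$ distinct entries (including $\mu_0$), $n_{\rm r}$ distinct rows and $n_{\rm c}$ distinct columns. Its row--entry incidence graph is connected, with
\[
c=(N-1)n_{\rm e}-n_{\rm r}+1
\]
independent cycles. Let $\mathcal B$ be the bipartite multigraph with $k_{\nu r}$ edges between entry $\nu$ and column $r$. It is also connected, because each new entry or column is introduced by a link to an old one.

\begin{lemma}\label{lem:count}
Under \eqref{eq:parity}, $\chi:=n_{\rm e}+n_{\rm c}-1-K/2\le c/(N-1)$. If $c=0$, then $\chi\le-1$ unless the simple graph underlying $\mathcal B$ is a tree.
\end{lemma}
\begin{IEEEproof}
We show by induction on $n_{\rm e}+n_{\rm c}$ that $\chi$ is at most the rank of $(k_{\nu r})$ over $\mathbb F_2$. The induction uses only \eqref{eq:parity} and the connectivity of $\mathcal B$. A single vertex has $\chi=0$. All degrees in $\mathcal B$ are even; for a column, sum \eqref{eq:parity} over the rows of one mode. If all degrees are at least four, then $n_{\rm e},n_{\rm c}\le K/4$ and $\chi<0$. Otherwise take a vertex of degree two.
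\begin{itemize}
\item If it carries a double edge, delete it. Neither $\chi$ nor the rank changes.
\item It cannot be a column joined to two distinct entries. A row lying in just one of them would violate \eqref{eq:parity}.
\item If it is an entry $\nu$ joined to columns $r\ne r'$, add column $r'$ to column $r$, and then delete $r'$ and $\nu$. Both $\chi$ and the rank decrease by one.
\end{itemize}
These operations preserve \eqref{eq:parity} and connectivity, which completes the induction.

By \eqref{eq:parity}, the columns of $(k_{\nu r})$ lie in the $\mathbb F_2$-kernel of the row--entry incidence matrix. List the entries so that each meets an earlier one. An entry that introduces a new row raises the rank of that matrix, and after the first entry it introduces at most $N-1$ rows. The incidence matrix therefore has rank at least $(n_{\rm r}-1)/(N-1)$, and its kernel has dimension at most $c/(N-1)$.

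If $c=0$, the kernel is trivial and every $k_{\nu r}$ is even. Then $K/2$ is at least the number of simple edges of $\mathcal B$, which proves the last claim.
\end{IEEEproof}

Group the terms by their pattern of equalities among row indices and among column indices. There are boundedly many patterns. Reveal the distinct entries of a pattern in order of appearance, starting with $\mu_0$. Each later entry is reached through an old free row. If $j$ of its other rows are also old, the expected number of observed choices for it is $O(Rd_0^{-j})$. These numbers $j$ sum to $c$. The columns can be chosen in at most $R^{n_{\rm c}}$ ways. The total weight of a pattern satisfying \eqref{eq:parity} is thus
\begin{equation}
O\big(R^\chi d_0^{-c}\big)=O\big((R/d_0^{N-1})^{c/(N-1)}\big).
\label{eq:weight}
\end{equation}
This bound does not use the exclusions in \eqref{eq:s} and \eqref{eq:u}.

Terms in which $\mu_0$ reappears as an observed entry carry a further factor $O(R/d_0^{N-1})=o(1)$. We may therefore delete $\mu_0$ from $\Omega$. By Lemma~\ref{lem:count}, the only patterns that matter have $c=0$ and a tree underlying $\mathcal B$. Call them \emph{leading}.

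\smallskip\noindent\textit{Comparison with a tree.}
Let $\mathcal G$ have a vertex for each entry $\nu\in\Omega\cup\{\mu_0\}$, each pair $(\nu,r)$ and each pair $(i,r)$. Join $(\nu,r)$ to $\nu$, and to $(i,r)$ for every $i\in\nu$. Place independent copies of $a$, $\zeta$ and $w$ on the universal covering tree of $\mathcal G$. Define observations and messages there by the same local formulas. The squared error at the root has the same expansion \eqref{eq:term}, with lifted monomials. If a lifted monomial has nonzero expectation, all its degrees are even. The same then holds for its projection, so \eqref{eq:parity} and \eqref{eq:weight} apply to the tree model too.

The subgraph of $\mathcal G$ used by a leading term is acyclic. Indeed, a cycle with no entry vertex stays in one column and gives a cycle in the row--entry graph, contrary to $c=0$. A cycle through an entry vertex $\nu$ connects two distinct neighbors of $\nu$ in $\mathcal B$ while avoiding $\nu$, which is impossible in a tree. A locally injective map between trees is injective. Hence the lifted and original monomials of a leading term have the same law, and the two expected squared errors differ by $o(1)$.

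\smallskip\noindent\textit{Evolution on the tree.}
Since $R/\log d\to\infty$, every row in a free class $x$ has $(\kappa_{\tau,x}+o(1))R$ observed entries of type $\tau$, outside an event of superpolynomially small probability. That event is negligible because the conditional moments are polynomially bounded in $d$. Condition on a mask outside it.

We prove two statements by induction on $t$, uniformly over the tree. The pair $(a_{ir},\hat a_{ir\to\mu}(t))$ has a centrally symmetric law with bounded moments. Also, $\E a\hat a$ and $\E\hat a^2$ both tend to $q_x(t)$. These statements hold initially and for pinned rows. For a free row, write
\[
s_{\nu\to r}(t)=R^{-1/2}a_{ir}\prod_{j\in\nu\setminus i}a_{jr}+s^\circ_\nu,
\qquad
s^\circ_\nu=w_\nu+R^{-1/2}\sum_{r'\ne r}\Big(\prod_{j\in\nu}a_{jr'}-\prod_{j\in\nu}\hat a_{jr'\to\nu}(t)\Big).
\]
On the tree, $s^\circ_\nu$ is independent of the other variables in its summand of \eqref{eq:u}. It is a sum of independent symmetric terms, with bounded moments and variance $v+1-Q_{\tau(\nu)}(t)+o(1)$.

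Given $a_{ir}$, the summands of \eqref{eq:u} are independent. With $h=h_x(t+1)$, their sum has mean $(h+o(1))a_{ir}$ and variance $h+o(1)(1+a_{ir}^2)$. Each cumulant of order $k\ge3$ is $O(R^{-1/2}(1+|a_{ir}|)^k)$. Hence $(a_{ir},u_{ir\to\mu})$ converges in all moments to $(a,ha+\sqrt h\,\xi)$, and \eqref{eq:proj} gives the required limits. Negating $a_{ir}$ and all $s^\circ_\nu$ proves the symmetry.

At the root, the $R$ component errors are independent and centered, and the $N$ rows within a component are independent. The squared error therefore has expectation $1-Q_\tau(T)+o(1)$.

\smallskip\noindent\textit{General matrices $\m M_x$.}
For a multigraph with an $R\times R$ matrix $\m T^e$ on each edge, its \emph{graph sum} is $S=\sum\prod_e T^e_{r(e),r'(e)}$. The sum runs over all labelings of the vertices by $\{1,\dots,R\}$, and $r(e),r'(e)$ label the ends of $e$. Mingo and Speicher \cite{mingo} proved that $|S|\le R\prod_e\|\m T^e\|$ for connected graphs without bridges. For any edge $e_0$ of such a graph that is not a loop, it follows that
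\begin{equation}
|S|\le\sqrt R\,\|\m T^{e_0}\|_F\prod_{e\ne e_0}\|\m T^e\|.
\label{eq:ms}
\end{equation}
To see this, apply Cauchy--Schwarz in the two labels of $e_0$. The square of the remaining factor is the graph sum of two copies of the graph minus $e_0$, glued at the ends of $e_0$. That graph is again connected and has no bridges.

Return to the expansion and fix the row indices. Remove the restrictions $r'\ne r$ by inclusion--exclusion, which only identifies some column variables. Expand the expectation of the $a$ and $\zeta$ factors in cumulants. This partitions the factors into blocks of even size, each within a single row. A block contributes a constant times $\sum_s\prod T_{rs}$, with one matrix $\m T\in\{\m I,\m M_x\}$ for each factor. The sum over columns is thus a graph sum. Its vertices are the column variables and the blocks, and its edges are the factors.

Color each edge by the mode of its row. By the second parity argument above, the degree of a column variable in each color has the parity of its number of links. A block has even degree in each color. Across any cut, the numbers of edges of the $N$ colors therefore have equal parity, so there are no bridges.

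Suppose the graph has $n_{\rm c}$ connected components. Its graph sum is $R^{n_{\rm c}}$ when all matrices equal $\m I$. Replacing the matrices one at a time and using \eqref{eq:ms} changes it by at most
\[
C(1+\max_x\|\m M_x\|)^C\,R^{n_{\rm c}}\max_x\|\m M_x-\m I\|_F/\sqrt R .
\]
Now give each component its own column. Whenever the noise factors have nonzero expectation, this yields a pattern satisfying \eqref{eq:parity}. By \eqref{eq:weight}, the expected sum of $R^{n_{\rm c}-K/2}$ over the row indices is $O(1)$. Theorem~\ref{thm:se} follows.\hfill$\blacksquare$

\section{The Coupled Recursion}\label{app:sat}
Let $\mathsf V_h$ be the posterior variance of $a$ given $\sqrt h\,a+\xi$. Then $1-\phi(h)=\E\mathsf V_h$ and $\phi'(h)=\E\mathsf V_h^2$ \cite{guo}. The posterior is $h$-strongly log-concave, so $\mathsf V_h\le1/h$ \cite{brascamp}. Consequently
\begin{equation}
\frac{d}{dh}\big[h(1-\phi(h))\big]=\E[\mathsf V_h-h\mathsf V_h^2]\ge0.
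\label{eq:mono}
\end{equation}
The variable $\sqrt h\,a+\xi$ has an exponential moment, so polynomials are dense in its $L^2$ space and $\phi_D\uparrow\phi$. Each $\phi_D$ is continuous. By Dini's theorem, the convergence is uniform on compact sets.

For the coupled mask, write $q_{n,x}$ for the overlap of mode $n$ at position $x$. The first equation in \eqref{eq:se} becomes
\begin{equation}
\pi_nh_{n,x}=\frac\beta{\omega^N}\sum_p\ \sum_{\m x\in W_p^N:\,x_n=x}
\frac{\prod_{n'\ne n}q_{n',x_{n'}}}{v+1-\prod_{n'}q_{n',x_{n'}}}.
\label{eq:coupled}
\end{equation}
The overlaps are held at $1$ outside $[1,L]$ and start from $0$ inside.

\begin{lemma}\label{lem:sat}
For every $\epsilon>0$ there is an $\omega$ such that, for every $L$, some $T$ and $D$ give
\[
1-\prod_nq_{n,x_n}(T)\le V^\star+\epsilon\qquad\text{for all }\m x\in\{1,\dots,L\}^N.
\]
\end{lemma}
\begin{IEEEproof}
The first term of $\Psi$ has a bounded gradient, while $\phi^{-1}(s)\to\infty$ as $s\to1$. So the global minimizers form a nonempty compact subset of $[0,1)^N$. Fix one, $\m q^\star$. It is stationary even in a zero coordinate, because the partial derivative there is nonpositive. Hence the constant profile $\m q^\star$ is fixed by \eqref{eq:coupled} with $q=\phi(h)$.

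Consider this recursion on a half-line, with $\m q_x=\m q^\star$ held for $x\le0$ and with zero initial values for $x\ge1$. The update is monotone and commutes with translations away from the held positions. By induction, the iterates are at most $\m q^\star$, nondecreasing in time and nonincreasing in $x$. They converge to a fixed profile $(\m q_x)$. Let $\underline{\m q}=\lim_{x\to\infty}\m q_x$.

For a profile $q$, define the local energies
\[
\Psi_p(q)=\frac\beta{\omega^N}\sum_{\m x\in W_p^N}\log\Big(v+1-\prod_nq_{n,x_n}\Big)
+\sum_n\pi_n\int_0^{q_{n,p}}\phi^{-1}(s)\,ds .
\]
For a summable perturbation $\Delta$ that keeps the fixed profile between $0$ and $\m q^\star$, put
\[
\mathcal D(\Delta)=\sum_p[\Psi_p(q+\Delta)-\Psi_p(q)].
\]
The series converges absolutely.

First vary one coordinate $(n,x)$ with $x\ge1$. When its value is $s$, the derivative of $\mathcal D$ has the form
\[
\pi_n\phi^{-1}(s)-\sum_j\frac{c_j\theta_j}{v+1-\theta_js},\qquad c_j>0,\quad\theta_j\in[0,1].
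\]
After multiplication by $1-s$ this expression is nondecreasing, by \eqref{eq:mono} and because $(1-s)/(v+1-\theta_js)$ decreases. It vanishes at $s=q_{n,x}$. Hence changing any single such coordinate gives $\mathcal D\ge0$.

Next consider two distinct coordinates. Their mixed partial derivative is zero if they belong to the same mode. Otherwise it involves at most $\omega\cdot\omega^{N-2}$ terms of size $O(\omega^{-N})$, so it is at most $C/\omega$ in absolute value. Changing the coordinates one at a time gives $\mathcal D(\Delta)\ge-C\|\Delta\|_1^2/\omega$ whenever $\Delta$ is supported on $x\ge1$.

Take the shift $\Delta_x=\m q_{x-1}-\m q_x$, which has $\|\Delta\|_1\le N$. Then $\Psi_p(q+\Delta)=\Psi_{p-1}(q)$, and the series telescopes:
\[
\Psi(\m q^\star)-\Psi(\underline{\m q})=\mathcal D(\Delta)\ge-CN^2/\omega .
\]
By compactness, $\underline{\m q}$ approaches the set of global minimizers as $\omega\to\infty$. Choose $\omega$ so that $1-\prod_n\underline q_n\le V^\star+\epsilon/2$.

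The recursion on $[1,L]$ with boundary value $1$ dominates the half-line recursion, whose limit is at least $\underline{\m q}$ everywhere. Some finite $T$ therefore gives the claim with $3\epsilon/4$ when $\phi$ is used. For this $T$, replacing $\phi$ by $\phi_D$ changes the iterates by an amount that vanishes as $D\to\infty$.
\end{IEEEproof}

\section{The Seed and the Proof of Theorem~\ref{thm:main}}\label{app:seed}
Let $\m B_n\in\mathbb R^{b\times R}$ hold the anchors of mode $n$. Let $\m G_n$ be the entrywise product of the $\m B_{n'}$ with $n'\ne n$. For an anchor or pinned row of mode $n$, we have $\m y_i=\m G_n\m a_i/\sqrt R+\text{noise}$.

\begin{lemma}\label{lem:seed}
One can permute the components, and change the signs of factor columns with product $1$ in each component, so that $\|\m O_n-\m G_n/\sqrt b\|_F/\sqrt R\to0$ in probability for every $n$. This relabeling depends only on the anchors, the noise on entries made entirely of anchors, and $\boldsymbol\xi$.
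\end{lemma}
\begin{IEEEproof}
Outside an event of superpolynomially small probability, the following statements hold.
\begin{itemize}
\item All anchor coordinates are at most $\lambda^2$ in absolute value, since log-concave laws have exponential tails.
\item Each $b\times b$ noise table has norm at most $3\sqrt{vb}$.
\item Each $\m X\in\{\m B_n,\m G_n\}$ satisfies $\|\m X^\top\m X/b-\m I\|\le\lambda^{2N+2}\sqrt{R/b}$.
\end{itemize}
The last statement is the matrix Bernstein inequality \cite{tropp}, applied conditionally on the first. This conditioning preserves independence and symmetry, and changes the variances negligibly.

Let $\m U$ be the polar factor of $\m B_1$, with orthonormal columns $\m u_r$. Let $g_{lr}$ be the product, over modes $3,\dots,N$, of the $r$th coordinates of row $l+1$. These variables are independent copies of $g$. Put $\m H_l^0=\m U\diag(g_{lr}^2)\m U^\top$.

Let $\m N_l$ be the noise in $\sqrt R\,\m Y_l/b$. The matrix $\m H_l-\m H_l^0-\m N_l\m N_l^\top$ has rank at most $3R$ and norm at most $\lambda^{O(N)}\sqrt{R/b}$. Also $\|\m N_l\m N_l^\top\|_F\le9vR/\sqrt b$. For large $K_2$, therefore,
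\[
\|\m H_l-\m H_l^0\|_F\le\eta^6\sqrt R .
\]

\smallskip\noindent\textit{The filters are stable.}
Define $\m x_e^0$ as $\m x_e$, with every $\m H_l$ replaced by $\m H_l^0$. The map $\m x\mapsto(\psi_0(\m H_l)\m x,\psi_1(\m H_l)\m x)$ is an isometry. Expansion in the two eigenbases gives
\[
\|\psi_j(\m H_l)-\psi_j(\m H_l^0)\|_F\le\mathrm{Lip}(\psi_j)\|\m H_l-\m H_l^0\|_F\le C\eta^3\sqrt R .
\]
Replace the factors one at a time, starting with $\m H_0$. The factors already replaced commute, and the squares of their products sum over all branches to $(\m H_0^0)^2$. The factors not yet replaced act as an isometry. Hence
\[
\Big(\E_{\boldsymbol\xi}\sum_e\|\m x_e-\m x_e^0\|^2\Big)^{1/2}
\le\eta^6\sqrt R+CJ\|\m H_0^0\|\eta^3\sqrt R\le\eta^2\sqrt R
\]
when $K_1$ is large.

\smallskip\noindent\textit{The filters isolate most components.}
We have $\m x_e^0=\sum_r\gamma_r\prod_{l\ge1}\psi_{e_l}(g_{lr}^2)\,\m u_r$, where $\gamma_r=g_{0r}^2\m u_r^\top\boldsymbol\xi$. Give component $r$ the string $e(r)=(\mathbf 1\{g_{lr}^2>m\})_{1\le l\le J}$. These strings are independent and uniform. Call $r$ \emph{good} if its string is unique and no $g_{lr}^2$ with $l\ge1$ lies in $[m,m(1+\eta^3)]$.

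The density $p$ of $a$ is symmetric and unimodal, so $2tp(t)\le1$ for $t>0$. Thus $\log|a|$, and hence $\log|g|$, has density at most one. A component is therefore bad with probability at most $(J+1)\eta^3$, independently of the $g_{0r}$.

Let $\m x_e^1=\gamma_r\m u_r$ if $e=e(r)$ for a good $r$, and let $\m x_e^1=0$ otherwise. Then $\sum_e\|\m x_e^0-\m x_e^1\|^2=\sum_{r\text{ bad}}\gamma_r^2$, which has expectation $O(J\eta^3R)$. With probability tending to one, it follows that
\[
\sum_e\|\m x_e-\m x_e^1\|^2\le\eta^2R .
\]
All but $\eta R$ strings then have error at most $\eta^{1/2}$. In particular, at most $(1+\eta)R$ vectors $\m x_e$ are longer than $\eta^{1/2}$. The law of $\gamma_r$ is fixed and has no atom at zero, so all but $o(R)$ components are good and have $|\gamma_r|\ge2\eta^{1/4}$. After a permutation, we obtain $\|\hat{\m u}^{(1)}_r\mp\m u_r\|\le\eta^{1/4}$ for all but $o(R)$ components.

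\smallskip\noindent\textit{The other modes.}
Up to an operator-norm error $\eta^6$, the matrix $\sqrt R\,\m Y'_n/b$ equals $\m U\diag(g'_r)\m B_n^\top/\sqrt b$, where the $g'_r$ are independent copies of $g$. All but $o(R)$ of them satisfy $|g'_r|\ge1/\lambda$. Thus, for all but $o(R)$ components and every $n<N$, the vector $\hat{\m u}^{(n)}_r$ is within $\eta^{1/5}$ of $\varepsilon_{nr}$ times column $r$ of $\m B_n/\sqrt b$. Here $\varepsilon_{nr}$ is a sign.

Likewise, $\sqrt R\,\m Y''_n/b$ is within $\eta^6$ of $\m B_n\m G_n^\top/b$. For the same components and $n<N$, the vector $\hat{\m g}^{(n)}_r$ is then within $o(1)$ of $\varepsilon_{nr}$ times column $r$ of $\m G_n/\sqrt b$. This also holds for $n=N$, with $\varepsilon_{Nr}=\prod_{n<N}\varepsilon_{nr}$. Indeed, clipping does not increase the errors, and the entrywise product multiplies them by at most $O(\lambda^{2N})$.

The remaining $o(R)$ columns have bounded norm. Passing to the nearest matrix with orthonormal columns at most doubles the distance to the polar factor of $\m G_n$. Finally $\prod_n\varepsilon_{nr}=1$, so multiplying column $r$ of mode $n$ by $\varepsilon_{nr}$ multiplies column $r$ of $\m G_n$ by the same sign.
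\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $\omega$ by Lemma~\ref{lem:sat}, then $L$ with $\beta\omega/L\le\epsilon/2$, and then $T$ and $D$. The size of the block mask concentrates and the seed has $o(P)$ entries. This proves the bound on $|\Omega|$. The operation count was given in Section~IV-D.

Condition on the variables listed in Lemma~\ref{lem:seed} and apply its relabeling. This changes neither the tensor nor the law of the non-anchor rows. A pinned row of mode $n$ is initialized at
\[
\hat{\m a}_i(0)=\m M_n\m a_i+\sqrt{vR/b}\,\boldsymbol\zeta_i,
\qquad \m M_n=\m O_n^\top\m G_n/\sqrt b .
\]
The $\boldsymbol\zeta_i$ are independent standard Gaussian vectors, because the entries of these $\m y_i$ are used nowhere else. Assumption~\ref{as:block} therefore holds with $d_0=b$.

By Lemma~\ref{lem:seed}, $\|\m M_n-\m I\|_F/\sqrt R\to0$ in probability. Moreover $\|\m M_n\|\le\|\m G_n\|/\sqrt b$. The latter has polynomially bounded moments and exceeds $2$ with superpolynomially small probability, so all its moments are bounded. The error term in Theorem~\ref{thm:se} thus has expectation $o(1)$.

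By Lemma~\ref{lem:sat}, entries made of free rows have mean-squared error at most $V^\star+\epsilon+o(1)$. The other entries form a vanishing fraction and have bounded mean-squared error.
\end{IEEEproof}

\section{Proof of the Converse}\label{app:conv}
Condition on the mask. Put $\delta=\sqrt{v/\beta}$, and assume $\delta<1$, since the bound is otherwise trivial. Write the vector of all $P$ factor entries as $\m a=\sqrt{1-\delta}\,\m a^0+\sqrt\delta\,\m a^1$, with $\m a^0$ and $\m a^1$ independent standard Gaussian vectors. Reveal $\m a^0$ to the estimator.

\smallskip\noindent\textit{Reduction to a matrix problem.}
Let $\m F(\m a)$ be the Jacobian of the full tensor $\m z$ with respect to $\m a$. Write $\m F=\m F(\m a^0)$, and let $\m F_\Omega$ consist of its observed rows. Multilinearity gives $\E[\m F(\m a)\mid\m a^0]=(1-\delta)^{(N-1)/2}\m F$.

Let $\m s=\nabla_{\m a}\log p(\m a,\m y\mid\m a^0)$ and $\mathcal I=\E[\m s\m s^\top\mid\m a^0]$. Integration by parts gives $\E[(\hat{\m z}-\m z)\m s^\top\mid\m a^0]=\E[\m F(\m a)\mid\m a^0]$. Projecting the error onto $\m s$ yields the van Trees bound
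\[
\E\big[\|\hat{\m z}-\m z\|^2\mid\m a^0\big]\ge(1-\delta)^{N-1}\tr(\m F\,\mathcal I^{-1}\m F^\top),
\qquad
\mathcal I=\delta^{-1}\m I+v^{-1}\E[\m F_\Omega(\m a)^\top\m F_\Omega(\m a)\mid\m a^0].
\]
The conditional covariance of one row of $\m F(\m a)$ is block diagonal, with one $N\times N$ block per component. It is therefore at most $N$ times its diagonal. Hence $v\mathcal I\preceq\m F_\Omega^\top\m F_\Omega+\boldsymbol\Lambda$, where $\boldsymbol\Lambda$ is diagonal and
\[
\Lambda_p=v/\delta+N\sum_{\mu\in\Omega}\Var(F_{\mu p}(\m a)\mid\m a^0),
\qquad
\ell:=\E\tr\boldsymbol\Lambda/P\le(1+N^3)\beta\delta .
\]
For a parameter $p=(i,r)$, both $\Lambda_p$ and column $p$ of $\m F$ depend only on component $r$ of $\m a^0$.

Put $\boldsymbol\Sigma=(\m F_\Omega^\top\m F_\Omega+\boldsymbol\Lambda)^{-1}$. Let $S_n$ be the average of $\E\Sigma_{pp}$ over the $RI_n$ parameters of mode $n$, and let $S=\sum_nS_n$.

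Let $\boldsymbol\Gamma^{(n)}$ be the Gram matrix of the mode-$n$ columns of $\m a^0$, divided by $I_n$. Suppose row $i$ belongs to mode $n$. The $((i,r),(j,r'))$ entry of $\m F^\top\m F/\prod_nI_n$ is
\[
\frac{\mathbf 1\{i=j\}}{RI_n}\prod_{k\ne n}\Gamma^{(k)}_{rr'}
\qquad\text{or}\qquad
\frac{a^0_{ir'}a^0_{jr}}{RI_nI_{n'}}\prod_{k\ne n,n'}\Gamma^{(k)}_{rr'},
\]
according as $j$ belongs to mode $n$ or to a mode $n'\ne n$. The modes are independent, and $\E(\Gamma^{(k)}_{rr'}-\mathbf 1\{r=r'\})^2=O(1/d)$. The expected squared Frobenius distance of this matrix from $\diag(1/(RI_n))$ is therefore
\[
O\big(P^{-1}(d^{-1}+Rd^{1-N})\big)=o(1/P).
\]
Since $\|\boldsymbol\Sigma\|_F\le\sqrt P\,\delta/v$, we obtain, uniformly over masks,
\begin{equation}
\NMSE\ge(1-\delta)^{N-1}vS-o(1).
\label{eq:vt}
\end{equation}

\smallskip\noindent\textit{Leaving out one component.}
Let $\m K=(\m I+\m F_\Omega\boldsymbol\Lambda^{-1}\m F_\Omega^\top)^{-1}$. Define $\m K_r$ in the same way, with all parameters of component $r$ omitted. For $p=(i,r)$, let $\m f_p$ be column $p$ of $\m F_\Omega$. The Schur complement formula, followed by omission of the rest of component $r$, gives
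\[
1/\Sigma_{pp}\le\Lambda_p+\m f_p^\top\m K_r\m f_p .
\]
The vector $\m f_p$ is independent of $\m K_r$. Distinct entries through $i$ differ in some other row, so
\[
\E\,\m f_p\m f_p^\top=R^{-1}\diag(\mathbf 1\{i\in\mu\})_{\mu\in\Omega}
\]
for every mask. Each entry contains exactly one row of mode $n$. Summing over that mode and applying Jensen's inequality yields
\[
RI_n/S_n\le P\ell+R^{-1}\sum_r\E\tr\m K_r .
\]

The matrix $\m K_r-\m K$ has rank at most $P/R$ and norm at most one. Also $\tr\m K=|\Omega|-P+\sum_p\Lambda_p\Sigma_{pp}$. Each $\Lambda_p\Sigma_{pp}$ lies in $[0,1]$, so it is at most its square root. Cauchy--Schwarz then gives $\E\sum_p\Lambda_p\Sigma_{pp}\le P\sqrt{\ell S}$. Multiplying the last display by $S_n/P$ and summing over $n$, we find
\[
1\le S\big(\beta-1+\ell+\sqrt{\ell S}+1/R\big).
\]
If $S\le1/(\beta-1)$, then $\ell+\sqrt{\ell S}\le C\sqrt\delta\,(\beta-1)$ with $C=C(N,\beta_0)$. In every case, therefore, $\liminf S\ge(1-C\sqrt\delta)/(\beta-1)$. Together with \eqref{eq:vt}, this proves the lower bound.

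\smallskip\noindent\textit{The RS error at small noise.}
For the Gaussian prior, $\phi^{-1}(s)=s/(1-s)$. Put $\theta=v/\beta$ and $V=V^\star$. Comparing a minimizer of \eqref{eq:pot} with $(1-\theta,\dots,1-\theta)$ gives
\[
\beta\log(v+V)\le\beta\log(v+N\theta)+\log(1/\theta),
\qquad\text{so}\qquad
\beta\log\Big(1+\frac V{\beta\theta}\Big)\le N+\log\frac1\theta .
\]
For fixed $V$ and $\theta$, the left side increases with $\beta$. Hence $V\le\beta_0e^N\theta^{1-1/\beta_0}\to0$. Stationarity now gives
\[
1-q_n=\frac{\pi_nq_n^2(v+V)}{\beta(1-V)},
\qquad\text{so}\qquad
V\le\sum_n(1-q_n)\le\frac{v+V}{\beta(1-V)} .
\]
Therefore $V\le v/(\beta(1-V)-1)=(1+o(1))\,v/(\beta-1)$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{montanari-sun} A. Montanari and N. Sun, ``Spectral algorithms for tensor completion,'' \emph{Commun. Pure Appl. Math.}, vol.~71, no.~11, 2018.
\bibitem{cai} C. Cai, G. Li, H. V. Poor, and Y. Chen, ``Nonconvex low-rank tensor completion from noisy data,'' \emph{Oper. Res.}, vol.~70, no.~2, 2022.
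\bibitem{barak-moitra} B. Barak and A. Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' in \emph{Proc. Conf. Learn. Theory}, 2016.
\bibitem{cpgamp} B. Cheng, Z. Chen, Y. Jin, H. Zhang, C. Zhang, E. Y. Lam, and Y.-C. Wu, ``Large-scale Bayesian tensor reconstruction via approximate message passing,'' arXiv:2505.16305.
\bibitem{krishnamurthy} A. Krishnamurthy and A. Singh, ``Low-rank matrix and tensor completion via adaptive sampling,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.
\bibitem{sandwich} C. Haselby, S. Karnik, and M. Iwen, ``Tensor sandwich: Tensor completion for low CP-rank tensors via adaptive random sampling,'' in \emph{Proc. Int. Conf. Sampling Theory Appl.}, 2023.
\bibitem{cross} A. Zhang, ``Cross: Efficient low-rank tensor completion,'' \emph{Ann. Statist.}, vol.~47, no.~2, 2019.
\bibitem{wedge} H. Luo, A. Ma, L. Stephan, and Y. Zhu, ``Wedge sampling: Efficient tensor completion with nearly-linear sample complexity,'' arXiv preprint, 2026.
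\bibitem{kabashima} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata, and L. Zdeborov\'a, ``Phase transitions and sample complexity in Bayes-optimal matrix factorization,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
\bibitem{cavaliere} A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi, and H. Yoshino, ``Graphical model for factorization and completion of relatively high rank tensors by sparse sampling,'' arXiv:2510.17886.
\bibitem{maillard} A. Maillard, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising,'' \emph{J. Stat. Mech.}, 083301, 2022.
\bibitem{lesieur} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a, ``Statistical and computational phase transitions in spiked tensor estimation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{generalcore} B. Cheng, Z. Chen, W. Zuo, L. Cheng, E. Y. Lam, and Y.-C. Wu, ``Rigorous state evolution for general-core asymmetric multilinear AMP,'' arXiv:2612.32051.
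\bibitem{blm} M. Bayati, M. Lelarge, and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol.~25, no.~2, 2015.
\bibitem{mingo} J. A. Mingo and R. Speicher, ``Sharp bounds for sums associated to graphs of matrices,'' \emph{J. Funct. Anal.}, vol.~262, no.~5, 2012.
\bibitem{kudekar} S. Kudekar, T. J. Richardson, and R. L. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
\bibitem{krzakala} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 021005, 2012.
\bibitem{djm} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
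\bibitem{barbier} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborov\'a, ``Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
\bibitem{harshman} R. A. Harshman, ``Foundations of the PARAFAC procedure,'' \emph{UCLA Work. Papers in Phonetics}, vol.~16, 1970.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{wu-verdu} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{guo} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
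\bibitem{brascamp} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, no.~4, 1976.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, 2012.
\end{thebibliography}

\end{document}
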